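# How Much Is an Unevenly Covered Network Worth in Large Covariance Matrix Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Auxiliary networks such as news co-mentions say a great deal about a few firms and almost nothing about others. We determine, up to logarithmic factors, how much such a network improves the estimation of a sparse covariance matrix in operator norm. Each of $N$ firms has a fixed number of observed attention ranks, drawn independently across firms from unknown densities that are bounded above and below. Given the ranks, pairs of firms receive independent noisy reports. The report distributions are known, and their quality is monotone in attention. Suppose there are $T$ i.i.d. Gaussian observations independent of the network, the eigenvalues are bounded, and each firm has at most $k$ links, where $100\log N\le k\le\sqrt N$. Then the minimax squared error is, up to logarithms, the average over ranks of $\min\{1,k^2/(T(1+m))\}$, where $m$ is a firm's effective number of reported links. For $T\ge k^2$, the network thus multiplies the sample size by the harmonic mean of $1+m$. The rate is attained by imputing covariances through heavily covered firms, with no low-rank assumption. If the pairs within half of the market go unreported, every entrywise estimator remains at the no-network rate, even when all other links are known exactly.

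**Keywords:** Auxiliary network information; high-dimensional covariance matrix; degree heterogeneity; minimax rate; matrix completion

**JEL Classification:** C13, C58, G11

## 1 Introduction

Suppose that an $N\times N$ covariance matrix $\Sigma$ has at most $k$ nonzero off-diagonal entries per row. From $T$ observations it can be estimated in operator norm at the rate $k/\sqrt T$, up to logarithms (Bickel and Levina, 2008; Cai and Zhou, 2012). If the locations of these entries are known, the rate improves to $\sqrt{k/T}$ (Levina and Vershynin, 2012). Ge, Li, Linton, Liu and Su (2026) propose to learn the locations from auxiliary networks built from news, analyst reports and industry codes. They ask whether this should be done, and how.

In their theory, the chance that a link is reported depends only on the size or rank of the correlation. In their data, coverage is very uneven. Their Table 6 shows news networks in which the median stock has between 5 and 12 links, while the maximum is between 454 and 867. The analyst network contains on average 1326 stocks, against 2336 for the industry network. The operator norm is a worst case over portfolios, so one might expect the neglected firms to erase any gain.

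We show that, when attention is random, the error is governed by an average over firms. We give each firm a vector $x\in(0,1]^d$ of attention ranks and define its effective number $m(x)$ of reported links. For a binary network, $m(x)$ is roughly $k$ times recall times precision. Our main result concerns Gaussian returns, bounded eigenvalues and $100\log N\le k\le\sqrt N$. The reports are independent given the ranks, with known laws and with quality monotone in attention. Under these conditions, stated fully in Section 4,

$$
\inf_{\widehat\Sigma}\ \sup\ E\|\widehat\Sigma-\Sigma\|^2\quad\text{equals}\quad\int_{(0,1]^d}\min\Big\{1,\frac{k^2}{T(1+m(x))}\Big\}\,dx
$$

up to logarithmic factors (Theorem 2). Reports may be indicators, counts, or vectors collected from several networks. Within this model it does not matter which pairs are covered, only how much is learned about each firm.

Two further results explain how the network should be used. Theorem 1 introduces *Network-Guided Completion*, which estimates the covariance of two obscure firms from their links to well-covered ones. It approximates the infeasible estimator that knows the true network, with no distributional assumption on returns. Theorem 3 shows that pooling return data across pairs can be unavoidable. Suppose that all links of a random half of the firms are known exactly. Completion then has error $\sqrt{k/T}$ up to logarithms. Every entrywise estimator has worst-case error at least of order $\min\{1,k/\sqrt T\}$.

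**Related literature.** Fan, Furger and Xiu (2016) use industry blocks as a known support, and Chen, Gittens and Tropp (2012) analyze general known masks. Ge et al. (2026) allow errors in the network, but their thresholding bound is proportional to $k$ even for a perfect network. Degree heterogeneity is commonly described by the $\beta$-model (Rinaldo, Petrović and Fienberg, 2013).

Our estimator combines known ingredients. Weighting by observation probabilities goes back to Horvitz and Thompson (1952), and Achlioptas and McSherry (2007) analyze it for matrices. The completion formula is the skeleton approximation of Goreinov, Tyrtyshnikov and Zamarashkin (1997), with a truncated inverse as in Chiu and Demanet (2013) and Nakatsukasa (2020). Our sampling lemma is of the kind proved by Rudelson and Vershynin (2007) and Alaoui and Mahoney (2015). The row-by-row design of our lower bound follows Cai and Zhou (2012).

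The closest statistical work fills in unobserved blocks under exact or approximate low rank (Cai, Cai and Zhang, 2016; Wu, Levina and Zhu, 2018; Chan and Li, 2023) or a latent-variable model (Sun and Zhang, 2026). Xi, Yu and Chen (2023) study low-rank completion under highly uneven sampling. Here the matrix to be completed is an arbitrary sparse matrix, typically of full rank, and the reports contain false links. The new contributions are the operator-norm analysis in this setting, the minimax rate and the impossibility result.

Section 2 describes the model and Section 3 the estimator. Section 4 states the assumptions and results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\circ$ the entrywise product. We write $\|F\|_{\rm row}$ and $\|F\|_{\rm col}$ for the largest Euclidean norm of a row and of a column, and $F_{I,J}$ for a submatrix. The volume of a set $H$ is $|H|$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the generic constant $C$, depend only on the numbers $d$, $B$ and $\rho$ introduced below.

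## 2 Covariance Matrix and Uneven Network Information

### 2.1 Latent Network Structure

The latent network is a symmetric 0–1 matrix $L$ with zero diagonal and at most $k$ ones per row. For $\rho\ge2$, let

$$
\mathcal U(k,\rho)=\{(\Sigma,L):\ \rho^{-1}I\preceq\Sigma\preceq\rho I,\ \ \sigma_{ij}=0\text{ whenever }i\ne j\text{ and }L_{ij}=0\}.
$$

Let $S$ be a symmetric matrix computed from the returns $X_1,\dots,X_T$, such as the sample covariance or correlation matrix. Let $s_\lambda$ be a thresholding function with $|s_\lambda(u)-u|\le\lambda$. Applying it off the diagonal of $S$ gives the usual thresholding estimator $\widehat\Sigma_0$. Put

$$
z=(S-\widehat\Sigma_0)/\lambda,\qquad A=L\circ z,\qquad \widehat\Sigma_L=\widehat\Sigma_0+\lambda A. \tag{1}
$$

The *oracle* $\widehat\Sigma_L$ keeps the linked entries of $S$ and thresholds the rest. It is the Network-Guided Thresholding rule of Ge et al. (2026) supplied with the true network. Since $|z_{ij}|\le1$, we have $\|A\|\le k$ and $\|A\|_{\rm row}\le\sqrt k$.

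### 2.2 Auxiliary Network Information

Firm $i$ has observed attention ranks $\xi_i\in(0,1]^d$, for instance by news volume and by analyst following. Small ranks mean high attention.

Each pair has a report $M_{ij}=M_{ji}$ with values in an arbitrary measurable space. Given the ranks, the report has density $g_1(\cdot\mid\xi_i,\xi_j)$ if $L_{ij}=1$, and density $g_0(\cdot\mid\xi_i,\xi_j)$ otherwise. Both densities are taken with respect to a measure $\nu$ and are symmetric in the two firms. The auxiliary dataset is $(\xi,M)$.

### 2.3 Effective Coverage

With the convention $0/0=0$, define

$$
\psi=\frac{kg_1}{kg_1+Ng_0},\qquad w(x,y)=\int\psi\,g_1(\cdot\mid x,y)\,d\nu,\qquad m(x)=k\int w(x,y)\,dy. \tag{2}
$$

The score $\psi$ is the posterior probability of a link at prior odds $k:N$. The *quality* $w\in[0,1]$ is the mean score of a true link, and $m(x)\in[0,k]$ is the effective number of reported links. We also set

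$$
\bar m=\Big(\int\frac{dx}{1+m(x)}\Big)^{-1},\qquad r^2=\int\min\Big\{1,\frac{k^2}{T(1+m(x))}\Big\}\,dx. \tag{3}
$$

If $T\ge k^2$, then $r^2=k^2/(\bar mT)$.

## 3 Network-Guided Completion

### 3.1 The Basic Estimator

By (1), imitating the oracle amounts to estimating $A$. Fix tuning parameters $h\ge\log N$ and $m_0\ge h$.

**Step 1: weights.** Write $w_{ij}=w(\xi_i,\xi_j)$, and let $\psi_{ij}$ be the score of $M_{ij}$. For pairs with $w_{ij}\ge2k/N$, define

$$
Y_{ij}=z_{ij}\,\frac{\psi_{ij}-w^0_{ij}}{w_{ij}-w^0_{ij}},\qquad w^0_{ij}=\frac kN(1-w_{ij}).
$$

**Step 2: tiers and hubs.** Let $J=\lceil\log_2k\rceil$. For $y\in\{2^{-1},\dots,2^{-J}\}^d$, call $H(y)=\prod_l(0,y_l]$ a hub box. Put

$$
p(x)=\max_y\ |H(y)|\;w(x\vee\tfrac12,\,y),
$$

where $\vee$ is the coordinatewise maximum. When $p(x)>0$, round it down to a power of two and record a maximizing box, breaking ties in a fixed order. A *tier* $a$ is a nonempty set of all ranks that share a rounded value $p_a$ and a box $H_a$. Write $\phi_a=|H_a|$.

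Retain only the tiers with $kp_a\ge m_0$. There are at most $J^{d+1}$ of them. Firms in these tiers are *covered*, and all others are *uncovered*. When $w$ is nonincreasing in every coordinate,

$$
w(x,y)\ge p_a/\phi_a\quad\text{for }y\in H_a\text{ and }x\text{ in tier }a\text{ or in }(0,\tfrac12]^d. \tag{4}
$$

In particular, $h\le kp_a\le k\phi_a$.

**Step 3: completion.** Give each firm an independent uniform color in $\{1,2,3\}$ and an independent uniform sign. For a color $c$ and tiers $a,b$, define the following sets.

- $\mathcal C$ contains the firms with color $c$, sign $+$ and rank in $H_a$.
- $\mathcal R$ contains the firms with color $c$, sign $-$ and rank in $H_b$.
- $I_a$ and $I_b$ contain the firms in tiers $a$ and $b$ whose color is not $c$.

Let $\tau_a=\sqrt{hk/p_a}$, $\tau=\max\{\tau_a,\tau_b\}$ and $\widehat W=Y_{\mathcal R,\mathcal C}/\sqrt{\phi_a\phi_b}$. Regularize this hub block by solving the convex program

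$$
\widetilde W\in\arg\min_F\ \Big\{\frac{\|F-\widehat W\|}{\tau}+\sqrt{\frac{\phi_a}k}\,\|F\|_{\rm col}+\sqrt{\frac{\phi_b}k}\,\|F\|_{\rm row}\Big\}. \tag{5}
$$

Let $K$ be the pseudoinverse of $\widetilde W$ after its singular values at or below $\tau$ have been set to zero. Estimate $A_{I_a,I_b}$ by

$$
Y_{I_a,\mathcal C}\;K\;Y_{\mathcal R,I_b}\big/\sqrt{\phi_a\phi_b}, \tag{6}
$$

which is zero if $\mathcal C$ or $\mathcal R$ is empty. Under the assumptions of Section 4, every pair used here has $w_{ij}\ge h/k\ge2k/N$, by (4).

For covered firms $i$ and $j$, take $\widehat A_{ij}$ from (6), with $c$ the smallest color that neither firm has. Set all other entries of $\widehat A$ to zero. The *Network-Guided Completion estimator* is

$$
\widehat\Sigma^{C}=\widehat\Sigma_0+\lambda(\widehat A+\widehat A^\top)/2.
$$

**Remark:** Formula (6) never consults the report on the pair $(i,j)$ itself. The threshold $\tau$ is coarser for poorly covered tiers. The two penalties in (5) prevent the noise in a single firm's row from dominating the operator norm.

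### 3.2 A Positive Definite Version

For the class $\mathcal U(k,\rho)$ we use a variant $\widehat\Sigma^*$. Take $S=T^{-1}\sum_tX_tX_t^\top$, hard thresholding, and

$$
h=\log(NT),\qquad\lambda=C_0\rho\sqrt{h/T},\qquad m_0=\max\{h,k^2/T\},
$$

where $C_0$ is a large absolute constant. If $T<kh^3$, put $\widehat\Sigma^*=I$.

Otherwise, use the returns alone to choose a symmetric $\widetilde\Sigma$ with $\|\widetilde\Sigma\|\le\rho$ such that $\widetilde\Sigma-\widehat\Sigma_0$ has entries bounded by $2\lambda$ and absolute row sums bounded by $4k\lambda$. Take $\widetilde\Sigma=I$ if no such matrix exists. Replace the rows and columns of uncovered firms in $\widehat\Sigma^C$ by those of $\widetilde\Sigma$. Clipping the eigenvalues of the result to $[1/\rho,\rho]$ gives $\widehat\Sigma^*$.

## 4 Main Results

**Assumption 1.** *(a) $N\ge8$ and $2\le k\le\sqrt N$.*

*(b) The ranks $\xi_1,\dots,\xi_N$ are independent, with densities between $1/B$ and $B$ on $(0,1]^d$. These densities are unknown and may depend on $i$, $\Sigma$ and $L$.*

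*(c) Given the ranks, the reports $M_{ij}$, $i<j$, are independent. The functions $g_0,g_1$ and the bound $k$ are known. The pair $(\xi,M)$ is independent of the returns.*

**Assumption 2.** *The quality $w(x,y)$ is nonincreasing in every coordinate.*

**Remark:** Condition (b) allows highly connected firms to be more likely to attract attention, by a bounded factor. The estimator does not use $B$. Some randomness is needed, since otherwise all links could be placed among the neglected firms.

Assumption 2 holds whenever the report at lower attention is a garbled version of the report at higher attention. Indeed, $kg_1^2/(kg_1+Ng_0)$ is convex and homogeneous of degree one in $(g_0,g_1)$, so garbling cannot increase its integral.

### 4.1 Approximating the Oracle

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and take $m_0=h\ge\log N$. For every latent network $L$ of degree at most $k$ and every distribution of returns, with probability at least $1-e^{-h}$,*

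$$
\|\widehat\Sigma^{C}-\widehat\Sigma_L\|\lesssim h^{d+3/2}\,\frac{k\lambda}{\sqrt{\bar m}}.
$$

**Remark:** Without a network, the corresponding bound is $\|\widehat\Sigma_0-\widehat\Sigma_L\|\le k\lambda$. Theorem 1 allows serial dependence, estimated factor residuals and a matrix $\Sigma$ that is not exactly sparse. The graph $L$ may be either latent network in Definition 1 of Ge et al. (2026), provided its degree is at most $k$ and the reports follow Section 2.2.

### 4.2 The Minimax Rate

**Assumption 3.** *The returns are i.i.d. $N(0,\Sigma)$ with $(\Sigma,L)\in\mathcal U(k,\rho)$, and $k\ge100\log N$.*

Below, suprema run over $\mathcal U(k,\rho)$ and over the rank densities allowed by Assumption 1. Infima run over all estimators based on the returns and $(\xi,M)$.

**Theorem 2.** *Under Assumptions 1–3,*

$$
\frac{r^2}{\log k}\ \lesssim\ \inf_{\widehat\Sigma}\sup E\|\widehat\Sigma-\Sigma\|^2\ \le\ \sup E\|\widehat\Sigma^*-\Sigma\|^2\ \lesssim\ r^2\log^{2d+4}(NT).
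$$

*The lower bound holds already for uniform ranks and does not need Assumption 2.*

**Remark:** For $T\ge k^2$, a sample of size $T$ with the network is worth a sample of size $\bar mT$ without it, up to logarithms. Because $\bar m$ is a harmonic mean, it can be far below the average number of reported links. The theorem also covers $k\ll T\ll k^2$, where the returns alone do not permit uniformly consistent estimation.

### 4.3 Entrywise Estimators

Call an estimator *entrywise* if its $(i,j)$ entry depends only on the two series $(X_{it},X_{jt})_{t\le T}$ and on the entire auxiliary dataset. This class contains Network-Guided Thresholding and Banding with fixed tuning parameters. It also contains every reweighting of sample covariances by scores predicted from the network.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold. Suppose also that $g_0(\cdot\mid x,y)=g_1(\cdot\mid x,y)$ for all $x,y$ in a set $\mathcal D$ with $|\mathcal D|\ge1/2$. Then every entrywise estimator satisfies*

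$$
\sup E\|\widehat\Sigma-\Sigma\|^2\gtrsim\min\{1,k^2/T\}.
$$

### 4.4 Minimum Variance Portfolios

**Corollary 1.** *Let Assumptions 1–3 hold for the idiosyncratic returns. Let $\Sigma_y=\Gamma+\Sigma$, where the factor component $\Gamma\succeq0$ is known. Let $\theta$ and $\widehat\theta$ be the global minimum variance portfolios for $\Sigma_y$ and for $\Gamma+\widehat\Sigma^*$. Then*

$$
E\Big[\frac{\widehat\theta^\top\Sigma_y\widehat\theta}{\theta^\top\Sigma_y\theta}-1\Big]\lesssim r^2\log^{2d+4}(NT).
$$

## 5 Examples

Suppose that a pair is examined with probability $\kappa(\xi_i,\xi_j)$, where $\kappa$ is symmetric and nonincreasing. The $\beta$-model is one such kernel. An examined pair is reported with false-positive probability $\varrho_0$ and false-negative probability $\varrho_1$, where $\varrho_0\le1-\varrho_1$. Other pairs are reported as unlinked.

Lowering $\kappa$ garbles the report, so Assumption 2 holds. From (2),

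$$
0\le w-q\kappa\le\frac kN,\qquad q=(1-\varrho_1)\cdot\frac{k(1-\varrho_1)}{k(1-\varrho_1)+N\varrho_0}.
$$

Thus $q$ is recall times precision, and $1+m(x)\asymp1+kq\int\kappa(x,y)\,dy$. For $kq\ge2$ and $0<\alpha,\delta\le1/2$, integration gives the following values. In the fourth row, constants also depend on $\beta>0$.

| Coverage | $\kappa(x,y)$ | Order of $\bar m$ |
|---|---|---|
| Even | $1$ | $kq$ |
| All pairs involving a fraction $\alpha$ of firms | $1\{\min(x,y)\le\alpha\}$ | $1+\alpha kq$ |
| A fraction $\delta$ of firms is ignored | $1\{\max(x,y)\le1-\delta\}$ | $\min\{\delta^{-1},kq\}$ |
| Gradually fading attention, $\beta\ne1$ | $(1-x)^\beta(1-y)^\beta$ | $(kq)^{\min\{1,1/\beta\}}$ |
| Union of $d$ sources, each ignoring a fraction $\delta$ | $1\{\max(x_l,y_l)\le1-\delta\text{ for some }l\}$ | $\min\{\delta^{-d},kq\}$ |

In the second row, following a fraction $\alpha$ of firms is worth as much as examining a random fraction $\alpha$ of all pairs. Theorem 3 applies with $\mathcal D=(\alpha,1]$, so entrywise estimators gain at most logarithmic factors there.

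In the third row, ignored firms cap the value of the network at $1/\delta$, however accurate it is elsewhere.

The last row bears on the question of Ge et al. (2026) about combining networks. Under Assumption 1(b), the gains from these sources multiply until they reach $kq$.

## 6 Conclusion

Under Assumptions 1–3, the minimax error with an unevenly covered network is determined, up to logarithms, by the distribution of effective coverage across firms. Attaining it can require estimating covariances on which the network is silent.

Several questions remain open. The logarithmic factors in Theorem 2 do not match. The report distributions are taken as known, and they depend on $\Sigma$ only through $L$. We also do not know whether the upper bound holds without monotonicity, for example when two vendors cover disjoint halves of the market.

## References

D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *Journal of the ACM*, 54(2), 2007.

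A. Alaoui and M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems*, 2015.

P. Bickel and E. Levina. Covariance regularization by thresholding. *Annals of Statistics*, 36(6), 2008.

T. Cai, T. T. Cai, and A. Zhang. Structured matrix completion with applications to genomic data integration. *Journal of the American Statistical Association*, 111(514), 2016.

T. T. Cai and H. Zhou. Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40(5), 2012.

A. Chan and T. Li. Fitting low-rank models on egocentrically sampled partial networks. arXiv:2303.11230, 2023.

R. Chen, A. Gittens, and J. Tropp. The masked sample covariance estimator: an analysis via matrix concentration inequalities. *Information and Inference*, 1(1), 2012. arXiv:1109.1637.

J. Chiu and L. Demanet. Sublinear randomized algorithms for skeleton decompositions. *SIAM Journal on Matrix Analysis and Applications*, 34(3), 2013.

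R. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, 17(2), 1966.

J. Fan, A. Furger, and D. Xiu. Incorporating global industrial classification standard into portfolio allocation. *Journal of Business & Economic Statistics*, 34(4), 2016.

S. Ge, S. Li, O. Linton, W. Liu, and W. Su. Should we augment large covariance matrix estimation with auxiliary network information? Working paper, February 2026.

S. Goreinov, E. Tyrtyshnikov, and N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261, 1997.

D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260), 1952.

E. Levina and R. Vershynin. Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 153, 2012.

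Y. Nakatsukasa. Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392, 2020.

A. Rinaldo, S. Petrović, and S. Fienberg. Maximum likelihood estimation in the $\beta$-model. *Annals of Statistics*, 41(3), 2013.

M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *Journal of the ACM*, 54(4), 2007.

G. Sun and W. Zhang. Flexible imputation of incomplete network data. arXiv:2604.03171, 2026.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

Y.-J. Wu, E. Levina, and J. Zhu. Link prediction for egocentrically sampled networks. arXiv:1803.04084, 2018.

X. Xi, C. L. Yu, and Y. Chen. Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. *IEEE International Symposium on Information Theory*, 2023.

# Appendix

## A Proofs

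### A.1 Preliminary Lemmas

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_l$ be independent centered $n_1\times n_2$ matrices with $\|Z_l\|\le R$. Let $\sigma^2$ bound both $\|\sum EZ_lZ_l^\top\|$ and $\|\sum EZ_l^\top Z_l\|$. Then

$$
P\Big(\Big\|\sum Z_l\Big\|\ge u\Big)\le(n_1+n_2)\exp\Big(-\frac{u^2/2}{\sigma^2+Ru/3}\Big).
$$

For $n_1,n_2\le N$, this gives $\|\sum Z_l\|\lesssim\sigma\sqrt h+Rh$ *with high probability*. The phrase means that the failure probability is at most $e^{-C_1h}$, where $C_1$ can be made as large as we wish by enlarging the implied constant. We intersect $O(NJ^{2d+2})$ such events. Since $h\ge\log N$ and $J\lesssim h$, a suitable $C_1$ makes the total failure probability at most $e^{-h}$.

**Lemma 1.** *Let $F$ be a fixed matrix with at most $N$ columns and $\|F\|_{\rm row}\le s$. Let $D$ be diagonal with independent Bernoulli$(\pi_i)$ entries. Each of the following holds with high probability.*

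*(i) If all $\pi_i\le\pi$, then $\|DF\|^2\lesssim\pi\|F\|^2+s^2h$.*

*(ii) If all $\pi_i\ge\pi>0$, then $F^\top F\preceq(2/\pi)F^\top DF+(Cs^2h/\pi)I$.*

*Proof.* By a monotone coupling, we may assume that all $\pi_i=\pi\le1$. Put $G=\pi F^\top F+Cs^2hI$ and $u_i=G^{-1/2}F^\top e_i$. Then $\|u_i\|^2\le1/(Ch)$ and $\pi\sum u_iu_i^\top\preceq I$.

Apply Bernstein's inequality to $\sum(D_{ii}-\pi)u_iu_i^\top$, with $R=\sigma^2=1/(Ch)$. For large $C$, the norm of this sum is at most $1/2$. Hence $-G/2\preceq F^\top DF-\pi F^\top F\preceq G/2$, which gives both claims. □

**Lemma 2** (Douglas, 1966). *If $FF^\top\preceq\alpha^2UU^\top+\beta^2I$ with $\beta>0$, then $F=UG+Z$ with $\|G\|\le\alpha$ and $\|Z\|\le\beta$.*

*Proof.* Let $H=[\alpha U,\ \beta I]$, so that $FF^\top\preceq HH^\top$. The matrix $H^\top(HH^\top)^{-1}F$ has norm at most one, and multiplying it on the left by $H$ gives $F$. Split it into its two row blocks. □

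Put $v_{ij}=\max\{L_{ij},k/N\}$. These numbers lie in $[0,1]$, and each row sums to at most $2k$.

**Lemma 3.** *Given $S$ and $\xi$, the variables $Y_{ij}$, $i<j$, are independent. They satisfy*

$$
EY_{ij}=A_{ij},\qquad|Y_{ij}-A_{ij}|\le2/w_{ij},\qquad\operatorname{Var}Y_{ij}\le4v_{ij}/w_{ij}.
$$

*Proof.* Let $E_0$ and $E_1$ denote expectation under $g_0$ and $g_1$. By definition $E_1\psi=w$, and so $E_1\psi^2\le w$. The identity $N\psi g_0=k(1-\psi)g_1$ gives $E_0\psi=w^0$ and $E_0\psi^2=(k/N)E_1[\psi(1-\psi)]\le kw/N$. Finally, $w\ge2k/N$ implies $w-w^0\ge w/2$. The claims follow because $0\le\psi\le1$ and $|z_{ij}|\le1$. □

Let $f_a$ be the volume of tier $a$, and let $f_0$ be the volume of the uncovered ranks. Define

$$
\Lambda=\int\frac{dx}{\max\{m_0,1+m(x)\}}.
$$

**Lemma 4.** *With the sum taken over retained tiers, $\ \sum_a f_a/(kp_a)+f_0/m_0\lesssim J^d\Lambda$.*

*Proof.* Put $\ell(x)=\max\{m_0,kp(x)\}$. On tier $a$ we have $\ell\le2kp_a$, and on the uncovered ranks $\ell\le2m_0$. The left side is therefore at most $2\int dx/\ell(x)$.

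Adding $1/2$ to every coordinate of $x$ that is at most $1/2$ cannot increase $p(x)$. Hence $\int dx/\ell(x)\le2^d\int_{(1/2,1]^d}dx/\ell(x)$.

Now fix $x\in(1/2,1]^d$. For a grid point $y$, the cell $\prod_l(y_l,2y_l]$ has volume $|H(y)|$, and $w(x,\cdot)\le w(x,y)$ on it. These $J^d$ cells cover the cube except for a set of volume at most $d/k$. Thus $m(x)\le d+J^dkp(x)$. It follows that $\max\{m_0,1+m(x)\}\lesssim J^d\ell(x)$. □

### A.2 Proof of Theorem 1

The main work is the following bound, which holds for any $m_0\ge h$.

**Proposition 1.** *Under Assumptions 1 and 2, with high probability, the restriction of $\widehat A-A$ to the covered firms has squared operator norm $\lesssim h^{2d+3}(k^2\Lambda+k)$.*

*Proof.* Condition on $S$, so that $A$ is fixed. Fix a color $c$ and tiers $a,b$. Put

$$
\varepsilon_a=\sqrt{f_a}\,\tau_a+\sqrt{kh},
$$

and note that $\varepsilon_a\le2\tau_a$. We show that (6) has error $\lesssim\varepsilon_a+\varepsilon_b$.

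Write $O(\tau)$ for a matrix of norm $\lesssim\tau$. Call the rank, color and sign of a firm its *label*. Define

$$
U=A_{\cdot,\mathcal C}/\sqrt{\phi_a},\qquad V=A_{\mathcal R,\cdot}/\sqrt{\phi_b},\qquad W=A_{\mathcal R,\mathcal C}/\sqrt{\phi_a\phi_b}.
$$

Since $k\phi_a,k\phi_b\ge h$, the scalar Bernstein inequality gives, with high probability and for all $i$,

$$
\sum_{j\in\mathcal C}v_{ij}\lesssim k\phi_a,\qquad\sum_{j\in\mathcal R}v_{ij}\lesssim k\phi_b,\qquad\sum_{j\in I_a}v_{ij}\lesssim kf_a+h. \tag{7}
$$

The last bound also holds with $b$ in place of $a$. In particular, $\|U\|_{\rm row}\lesssim\sqrt k$ and $\|V\|_{\rm col}\lesssim\sqrt k$. In each conditional argument below, we use only those earlier events that are determined by the conditioning.

*Step 1: the hubs approximately span the matrix.* Each firm belongs to $\mathcal C$ independently, with probability at least $\phi_a/(6B)$. Lemma 1(ii) and $kh/\phi_a\le\tau^2$ give $A^2\preceq C\,UU^\top+C\tau^2I$. By Lemma 2,

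$$
A=UG+Z,\qquad\|G\|\lesssim1,\qquad\|Z\|\lesssim\tau,
$$

where $G$ and $Z$ depend only on $\mathcal C$. Also $\|Z\|_{\rm row}\le\|A\|_{\rm row}+\|U\|_{\rm row}\|G\|\lesssim\sqrt k$.

Condition on $\mathcal C$, and let $\Pi$ be the coordinate projection onto its complement. Firms outside $\mathcal C$ belong to $\mathcal R$ independently, with probabilities in $[\phi_b/(6B),\,B\phi_b/5]$.

Lemma 1(i), applied to the rows of $Z$ outside $\mathcal C$, gives $Z_{\mathcal R,\cdot}/\sqrt{\phi_b}=O(\tau)$. Lemma 1(ii), applied to the same rows of $U$, gives $U^\top\Pi U\preceq C\,W^\top W+C\tau^2I$. By Lemma 2, there is a matrix $G'$ with $\|G'\|\lesssim1$ such that

$$
V=WG+O(\tau),\qquad\Pi U=G'W+O(\tau),\qquad\Pi A=G'WG+O(\tau). \tag{8}
$$

*Step 2: the hub block.* Condition on all labels. Both hub boxes lie in $(0,1/2]^d$. So (4) and the symmetry of $w$ give $w_{ij}\ge\max\{p_a/\phi_a,\,p_b/\phi_b\}$ on $\mathcal R\times\mathcal C$.

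By Lemma 3, $\widehat W-W$ has independent centered entries bounded by $2/\sqrt{p_ap_b}$. By (7), their variances have row sums $\lesssim k/p_b$ and column sums $\lesssim k/p_a$. Since $h/p_a\le\tau_a$ and $h/p_b\le\tau_b$, Bernstein's inequality gives $\widehat W-W=O(\tau)$.

Together with (7), this shows that the objective in (5) is $\lesssim1$ at $F=W$. Hence

$$
\widetilde W=W+O(\tau),\qquad\|\widetilde W\|_{\rm col}\lesssim\sqrt{k/\phi_a},\qquad\|\widetilde W\|_{\rm row}\lesssim\sqrt{k/\phi_b}.
$$

In particular, (8) holds with $\widetilde W$ in place of $W$.

The matrices $P=K\widetilde W$ and $Q=\widetilde WK$ are orthogonal projections, and $K=PK=KQ$. Moreover, $\|K\|\le1/\tau$ and $\widetilde WK\widetilde W=\widetilde W+O(\tau)$. It follows that

$$
\|Pe_j\|\lesssim\frac{\sqrt{k/\phi_a}}\tau,\qquad\|Qe_i\|\lesssim\frac{\sqrt{k/\phi_b}}\tau,\qquad\|KV\|\lesssim1,\qquad\|\Pi UK\|\lesssim1. \tag{9}
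$$

*Step 3: the approximation error.* By (8) and (9),

$$
\Pi UKV=G'\widetilde WKV+O(\tau)=G'\widetilde WK\widetilde WG+O(\tau)=\Pi A+O(\tau).
$$

Thus $\Delta=\Pi(UKV-A)$ has norm $\lesssim\tau$. Its rows and columns obey a better bound:

$$
\|\Delta\|_{\rm row}\le\|U\|_{\rm row}\|KV\|+\sqrt k\lesssim\sqrt k,\qquad\|\Delta\|_{\rm col}\le\|\Pi UK\|\,\|V\|_{\rm col}+\sqrt k\lesssim\sqrt k.
$$

Condition now only on $\mathcal C$, $\mathcal R$, the labels of their members, and the reports on $\mathcal R\times\mathcal C$. This fixes $\Delta$. The remaining firms belong to $I_a$ independently, with probabilities at most $Bf_a$.

If $\tau=\tau_a$, Lemma 1(i) gives $\|\Delta_{I_a,\cdot}\|\lesssim\varepsilon_a$. If $\tau=\tau_b$, the same argument for columns gives $\|\Delta_{\cdot,I_b}\|\lesssim\varepsilon_b$. In both cases,

$$
\|\Delta_{I_a,I_b}\|\lesssim\varepsilon_a+\varepsilon_b. \tag{10}
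$$

*Step 4: noise in the links to the hubs.* Put $\Xi_a=(Y-A)_{I_a,\mathcal C}/\sqrt{\phi_a}$ and $\Xi_b=(Y-A)_{\mathcal R,I_b}/\sqrt{\phi_b}$. Condition on all labels and on the reports on $\mathcal R\times\mathcal C$. This fixes $P$ and $Q$.

By (4) and Lemma 3, the entries of $\Xi_a$ are independent and centered. Their variances are at most $4v_{ij}/p_a$, and their absolute values are at most $2\sqrt{\phi_a}/p_a$. Write

$$
\Xi_aP=\sum_{i\in I_a,\,j\in\mathcal C}(\Xi_a)_{ij}\,e_i(Pe_j)^\top.
$$

By (7), (9) and $kp_a\ge h$, the two variance terms in Bernstein's inequality are at most

$$
\max_i\sum_{j\in\mathcal C}\frac{4v_{ij}}{p_a}\|Pe_j\|^2\lesssim\frac{k^2}{p_a\tau^2}\le\frac kh
\qquad\text{and}\qquad
\max_j\sum_{i\in I_a}\frac{4v_{ij}}{p_a}\lesssim\frac{f_a\tau_a^2}h+k.
$$

Each summand has norm $\lesssim\sqrt k/(p_a\tau)\le\sqrt k/h$. Therefore $\|\Xi_aP\|\lesssim\varepsilon_a$ with high probability. The transposed argument gives $\|Q\Xi_b\|\lesssim\varepsilon_b$.

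*Step 5: assembly.* The error of (6) equals

$$
\Delta_{I_a,I_b}+(\Xi_aP)KV_{\cdot,I_b}+U_{I_a,\cdot}K(Q\Xi_b)+(\Xi_aP)K(Q\Xi_b).
$$

By (9), (10) and Step 4, its norm is $\lesssim\varepsilon_a+\varepsilon_b+\varepsilon_a\varepsilon_b/\tau\lesssim\varepsilon_a+\varepsilon_b$.

Partition the covered firms by tier and color. Every resulting block of $\widehat A-A$ is a submatrix of one of the errors just bounded. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. By Lemma 4, the total is

$$
\lesssim J^{d+1}\sum_a\varepsilon_a^2\lesssim J^{d+1}\big(hk^2J^d\Lambda+J^{d+1}kh\big)\lesssim h^{2d+3}(k^2\Lambda+k).\qquad\square
$$

*Proof of Theorem 1.* Let $D$ be the coordinate projection onto the uncovered firms. Outside the covered block, the error is $-DA-(I-D)AD$, which has norm at most $2\|DA\|$. By Lemmas 1(i) and 4, with $m_0=h$,

$$
\|DA\|^2\lesssim f_0k^2+kh\lesssim h^{d+1}k^2\Lambda+kh.
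$$

We have $\Lambda\le1/\bar m$. Also $k\le2k^2/\bar m$, because $\bar m\le1+k$. Combining these bounds with Proposition 1 gives $\|\widehat A-A\|^2\lesssim h^{2d+3}k^2/\bar m$. Symmetrizing $\widehat A$ does not increase this error. □

### A.3 Proof of Theorem 2: Upper Bound

Since $m\le k$, we have $r^2\ge\min\{1,k/(2T)\}$. If $T<kh^3$, then $h^{2d+4}r^2\ge1$, and the identity matrix attains the bound. Assume from now on that $T\ge kh^3$, so that $k/T\le2r^2$.

Bernstein's inequality for products of Gaussian variables gives $\max_{i,j}|S_{ij}-\sigma_{ij}|\le\lambda$ with probability at least $1-e^{-h}$. On this event $\widehat\Sigma_L=(L+I)\circ S$, and $\Sigma$ satisfies the constraints that define $\widetilde\Sigma$. Hence

$$
\|\widetilde\Sigma-\Sigma\|\lesssim\min\{1,k\lambda\},\qquad\|\widetilde\Sigma-\Sigma\|_{\rm row}\lesssim\lambda\sqrt k.
$$

Before clipping, the error of the estimator is at most the sum of three terms.

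*The oracle error.* Theorem 1.1 of Chen, Gittens and Tropp (2012) implies that, for Gaussian data, $N\ge3$ and a fixed symmetric mask $F$,

$$
\big(E\|F\circ(S-\Sigma)\|^2\big)^{1/2}\le C\|\Sigma\|\Big(\|F\|_{\rm col}\sqrt{\frac{\log N}T}+\|F\|\frac{\log N\,\log(NT)}T\Big).
$$

Take $F=L+I$. Since $T\ge kh^3$, the mean squared error is $\lesssim kh/T\lesssim hr^2$.

*The covered block.* Since $m_0\ge k^2/T$, we have $k^2\Lambda/T\le r^2$. By Proposition 1, the squared distance to the oracle on this block is $\lesssim\lambda^2h^{2d+3}(k^2\Lambda+k)\lesssim h^{2d+4}r^2$.

*The uncovered firms.* Their contribution is at most $2\|D(\widetilde\Sigma-\Sigma)\|$. The matrix $\widetilde\Sigma$ is independent of the ranks, and $m_0\min\{1,k^2\lambda^2\}\lesssim h^2k^2/T$. Lemmas 1(i) and 4 therefore give

$$
\|D(\widetilde\Sigma-\Sigma)\|^2\lesssim f_0\min\{1,k^2\lambda^2\}+\lambda^2kh\lesssim h^{d+2}r^2.
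$$

By Weyl's inequality, clipping the eigenvalues at most doubles the error. It also bounds the error by $\rho$ on the exceptional events. These have total probability at most $2e^{-h}=2/(NT)\lesssim r^2$. □

### A.4 Proof of Theorem 2: Lower Bound

*The prior.* Let the ranks be uniform. Put $n=\lfloor N/2\rfloor$ and $\pi=k/N$. For $i\le n<j\le2n$, draw independent links $b_{ij}\sim\text{Bernoulli}(\pi)$, and let $L$ be this bipartite graph.

Let $\mathcal E$ be the event that all degrees are at most $k$, and let $d_i$ be the degree of firm $i\le n$. Since $k/3\le n\pi\le k/2$ and $k\ge100\log N$, Chernoff's bound gives

$$
P(\mathcal E^c)\le Ne^{-k/6}\le N^{-15},\qquad P(d_i<k/6)\le e^{-k/24}\le N^{-4}. \tag{11}
$$

Fix $u\ge1$ and put $\mu^2=10^{-4}\min\{1/(Tu),\,1/k^2\}$. Draw independent uniform signs $\gamma_i$. Let $\Sigma$ have unit diagonal, $\sigma_{ij}=\sigma_{ji}=\mu\gamma_ib_{ij}$ for $i\le n<j\le2n$, and zeros elsewhere.

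On $\mathcal E$ we have $\|\Sigma-I\|\le\mu k\le0.01$, so $(\Sigma,L)\in\mathcal U(k,\rho)$. Returns are generated only on $\mathcal E$.

Given an estimator, let $\widehat\gamma_i$ be the sign of $\sum_{n<j\le2n}\widehat\Sigma_{ij}$, with either sign assigned to zero. Apply $\widehat\Sigma-\Sigma$ to the normalized indicator vector of $\{n+1,\dots,2n\}$. This gives

$$
\sup E\|\widehat\Sigma-\Sigma\|^2\ge\frac{\mu^2k^2}{36\,n}\sum_{i\le n}P\big(\mathcal E,\ \widehat\gamma_i\ne\gamma_i,\ d_i\ge k/6\big). \tag{12}
$$

*What the network reveals about one row.* Fix $i$, and condition on a value of $\xi_i$ with $1+m(\xi_i)\le u$. Let $\mathcal F$ be generated by $\xi$, $M$, and the links and signs of the other rows.

Given $\mathcal F$, the sign $\gamma_i$ is uniform and independent of the links in row $i$. Those links are independent Bernoulli$(\pi_j)$ variables, where

$$
\pi_j=\frac{\pi g_1}{\pi g_1+(1-\pi)g_0}(M_{ij})\le2\psi_{ij}.
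$$

Since $\pi_j$ is a posterior probability, $E[\pi_j^2\mid\xi]=E[b_{ij}\pi_j\mid\xi]\le2\pi w_{ij}$. Thus $E[\sum_j\pi_j^2\mid\xi_i]\le m(\xi_i)\le u$.

Put $\eta=P(\mathcal E\mid\mathcal F)$. By Markov's inequality and (11), with conditional probability at least $0.4$,

$$
\sum_j\pi_j^2\le2u\qquad\text{and}\qquad\eta\ge0.99. \tag{13}
$$

*What the returns reveal.* Suppose that (13) holds. Let $Q_\pm$ be the law of the returns given $\mathcal F$ and $\gamma_i=\pm1$, restricted to $\mathcal E$. Each of these measures has mass $\eta$.

Let $\zeta=\mu\gamma_i\sum_jb_{ij}e_j$, and write

$$
\Sigma=\Sigma_\zeta+\Sigma',\qquad\Sigma_\zeta=\tfrac12I+e_i\zeta^\top+\zeta e_i^\top.
$$

The matrix $\Sigma'$ is positive definite and determined by $\mathcal F$. The returns can therefore be generated by adding independent $N(0,\Sigma')$ noise to a sample from $P_\zeta=N(0,\Sigma_\zeta)^{\otimes T}$. Let $Q'_\pm$ be the corresponding mixtures of $P_\zeta$, again of mass $\eta$. Adding noise contracts $L^1$ distances, so $\|Q_+-Q_-\|_1\le\|Q'_+-Q'_-\|_1$.

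For two values $\zeta,\zeta'$ arising on $\mathcal E$ with the same sign $\gamma_i$, a Gaussian integral gives

$$
\int\frac{dP_\zeta\,dP_{\zeta'}}{dP_0}=\det\big(I-(2\Sigma_\zeta-I)(2\Sigma_{\zeta'}-I)\big)^{-T/2}=(1-4\zeta^\top\zeta')^{-T}\le e^{8T\zeta^\top\zeta'}.
$$

Average over two independent copies of the row, and then drop the restriction to $\mathcal E$. By (13),

$$
\int\frac{(dQ'_\pm)^2}{dP_0}\le\prod_j\big(1+\pi_j^2(e^{8T\mu^2}-1)\big)\le e^{32T\mu^2u}\le1.004.
$$

The Cauchy–Schwarz inequality gives $\|Q'_\pm-P_0\|_1^2\le1.004-2\eta+1\le0.024$. Hence $\|Q_+-Q_-\|_1\le0.32$, and

$$
P(\mathcal E,\ \widehat\gamma_i\ne\gamma_i\mid\mathcal F)\ge\tfrac12\big(\eta-\tfrac12\|Q_+-Q_-\|_1\big)\ge0.4.
$$

*Conclusion.* Let $\Phi(u)=|\{x:1+m(x)\le u\}|$. Each probability in (12) is at least $(0.16-N^{-4})\Phi(u)$. So for every $u\ge1$,

$$
\inf_{\widehat\Sigma}\sup E\|\widehat\Sigma-\Sigma\|^2\gtrsim\Phi(u)\min\{1,k^2/(Tu)\}.
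$$

Since $1\le1+m\le2^{J+1}$, splitting the integral in (3) dyadically gives

$$
r^2\le2\sum_{l=1}^{J+1}\Phi(2^l)\min\{1,k^2/(2^lT)\}.
$$

Choose $u=2^l$ for the largest summand. □

### A.5 Proof of Theorem 3

Use the prior of Section A.4 with $u=1$ and two changes. Condition the graph on $\mathcal E$, and use a single uniform sign $\gamma$ for all rows. Let $\epsilon^2$ be the worst-case risk of an entrywise estimator. We may assume that it is finite.

Let $\Omega$ be the set of pairs $i\le n<j\le2n$ with $\xi_i,\xi_j\in\mathcal D$. The ranks are independent of the graph. By (11), the expected number of links is at least $\pi n^2/2$. Therefore

$$
E\Big[\gamma\sum_\Omega\sigma_{ij}\Big]\ge\mu\pi n^2/8. \tag{14}
$$

Condition on $\mathcal G=\sigma(\xi,M)$, and fix $(i,j)\in\Omega$. The report on this pair is uninformative. Given all other links as well, $b_{ij}$ equals one with probability either $\pi$ or zero. Hence $\pi'=P(b_{ij}=1\mid\mathcal G)\le\pi\le1/2$.

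Given $\mathcal G$ and $\gamma$, the two return series have law $(1-\pi')P_0+\pi'P_\gamma$. Here $P_0$ and $P_\pm$ denote $T$-fold bivariate normal laws with unit variances and correlations $0$ and $\pm\mu$. Their chi-square divergence is

$$
\chi^2(P_\pm\,\|\,P_0)=(1-\mu^2)^{-T}-1\le4T\mu^2.
$$

Given $\mathcal G$, the entry $\widehat\Sigma_{ij}$ is a function $f$ of these two series. By the Cauchy–Schwarz inequality,

$$
E[\gamma\widehat\Sigma_{ij}\mid\mathcal G]=\frac{\pi'}2\int f\,d(P_+-P_-)\le2\pi\mu\Big(T\!\int f^2dP_0\Big)^{1/2}\le2\pi\mu\Big(2T\,E[(\widehat\Sigma_{ij}-\sigma_{ij})^2\mid\mathcal G]\Big)^{1/2}.
$$

The last step holds because $b_{ij}=0$ with conditional probability at least $1/2$.

Sum over the at most $n^2$ pairs in $\Omega$, and use $E\|\widehat\Sigma-\Sigma\|_F^2\le N\epsilon^2$. Since $\mu\sqrt T\le0.01$ and $\pi\sqrt N\le1$,

$$
E\Big[\gamma\sum_\Omega\widehat\Sigma_{ij}\Big]\le2\pi\mu n\sqrt{2TN}\,\epsilon\le n\epsilon. \tag{15}
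$$

The set $\Omega$ is a rectangle with sides at most $n$, so $|\sum_\Omega(\widehat\Sigma_{ij}-\sigma_{ij})|\le n\|\widehat\Sigma-\Sigma\|$. Combining this with (14) and (15) gives $\mu\pi n^2/8\le2n\epsilon$. Thus $\epsilon\gtrsim\mu k\asymp\min\{1,k/\sqrt T\}$. □

### A.6 Proof of Corollary 1

Put $\widehat\Sigma_y=\Gamma+\widehat\Sigma^*$ and $v=\widehat\theta-\theta$. The entries of $v$ sum to zero, so the first-order conditions give $v^\top\Sigma_y\theta=0$ and $v^\top\widehat\Sigma_y\widehat\theta=0$. The excess variance is therefore $v^\top\Sigma_yv$, and

$$
v^\top\widehat\Sigma_yv=-v^\top(\widehat\Sigma^*-\Sigma)\theta.
$$

Since $\rho^{-1}I\preceq\Sigma_y\preceq\rho^2\widehat\Sigma_y$, we obtain

$$
v^\top\Sigma_yv\le\rho^3\|\widehat\Sigma^*-\Sigma\|\,\big(v^\top\Sigma_yv\cdot\theta^\top\Sigma_y\theta\big)^{1/2}.
$$

The relative excess variance is thus at most $\rho^6\|\widehat\Sigma^*-\Sigma\|^2$. Theorem 2 completes the proof. □
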